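# Dualizing sets of Sugeno integrals for monotonic classification problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotonic classifier on finite ordinal scales is a maximum of Sugeno Utility Functionals (SUFs), which encode its selection rules. It is also a minimum of SUFs, which encode its rejection rules. We ask how many SUFs may be needed in one form when $r$ suffice in the other. For a fixed number $n$ of attributes, we show that the answer is of order $r^{n-1}$. The upper bound holds for any number of classes, and the exponent is nearly twice the one known for rule-sets with two classes. When $n$ also varies and $r\ge 40$, the answer is $(r+1)^{n-1}$ up to a factor polynomial in $n$ and $\log r$. For order statistics we obtain an exact result. In particular, a maximum of $r$ weighted minima is always a minimum of $\binom{n+r-1}{r}$ weighted maxima, and this number is optimal.

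*Keywords:* Monotonic classification, Sugeno integral, selection rules, rejection rules, dualization, antichain

## 1. Introduction

In monotonic classification, objects are described by $n$ ordered attributes and are assigned to ordered classes, in such a way that improving an attribute never lowers the class. Such a classifier can be specified by selection rules, which bound the class from below, or by rejection rules, which bound it from above.

Sugeno Utility Functionals (SUFs) [5, 11] gather many rules in one expression. Not every classifier is a SUF, but every classifier is a maximum of SUFs and also a minimum of SUFs [3, 4]. Brabant, Couceiro, Dubois, Prade and Rico [3] learn both forms, and use the number of SUFs to assess how readable the result is. In their first interpolation experiment, the average sizes of the two forms differ by a factor of at most about two. Moreover, when one SUF suffices, the two forms coincide. This raises the question of how far apart the two sizes can be. To our knowledge, it has not been studied.

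Let $D(n,r)$ be the least number such that every maximum of $r$ SUFs on $n$ attributes is a minimum of at most $D(n,r)$ SUFs, whatever the finite scales. Known results on monomial ideals [1, 2] bound the number of rejection rules by $O(r^{\lfloor n/2\rfloor})$ *per class*, for fixed $n$. They give no bound on $D(n,r)$, since the number of classes is unrestricted. Distributivity does give a bound, but it is exponential in $r$: a maximum of $r$ minima expands into a minimum of $n^r$ maxima. In this paper we prove the following.

**Theorem.** *Let $n\ge2$ and $r\ge1$.*

1. *We have*
$$\frac{r^{n-1}}{3\sqrt n}\le D(n,r)\le\big((n-1)r+1\big)^{n-1}.$$
2. *If $r\ge40$, then*
$$\frac{(r+1)^{n-1}}{10\,n^4}\le D(n,r)\le 4n^4\log_2(2r)\,(r+1)^{n-1}.$$
*The upper bound holds for every $r$.*
3. *Every maximum of $r$ weighted minima is a minimum of $\binom{n+r-1}{r}$ weighted maxima, and no smaller number suffices in general.*

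The paper is organized as follows. In Section 2 we relate the problem to antichains of rejection rules. Section 3 gives the upper bounds, and Section 4 gives the constructions. Section 5 examines the role of the number of classes. Related results are reviewed in the first section of the Appendix, which also contains the two longer proofs. Table 1 collects the main notation.

| Section | Symbols | Meaning |
|---|---|---|
| 2.1 | $0$, $\top$ | least and greatest elements of a scale |
| | $t_i(y)$ | least value of attribute $i$ whose utility exceeds $y$ |
| | $A(\mathbf x,y)$ | attributes whose utility at $\mathbf x$ exceeds $y$ |
| | $\sigma_\wedge(f)$ | least number of SUFs whose minimum is $f$ |
| 2.2 | $w(f)$ | largest size of an antichain of corners of $f$ |
| 3.3 | $P(n,r,M)$ | number of vectors in $\{0,\dots,r\}^n$ with sum $M$ |

Table 1: Main notation.

## 2. SUF-sets and rejection rules

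### 2.1. Sugeno Utility Functionals

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The attribute domains $X_1,\dots,X_n$ and the set of classes $L$ are finite chains with at least two elements. Each is identified with an integer interval $\{0,\dots,\top\}$, where $\top$ depends on the chain. The set $\mathbf X=X_1\times\dots\times X_n$ is ordered componentwise, and $\mathbf e_i$ is the $i$-th unit vector. A *classifier* is a nondecreasing map $f:\mathbf X\to L$ with $f(0,\dots,0)=0$ and $f(\top,\dots,\top)=\top$.

A *capacity* is a nondecreasing map $\mu:2^{[n]}\to L$ with $\mu(\emptyset)=0$ and $\mu([n])=\top$. Given a capacity and nondecreasing *utilities* $\varphi_i:X_i\to L$ that preserve $0$ and $\top$, the associated SUF is
$$S(\mathbf x)=\bigvee_{I\subseteq[n]}\Big(\mu(I)\wedge\bigwedge_{i\in I}\varphi_i(x_i)\Big).$$
For a class $y<\top$, put $A(\mathbf x,y)=\{i\mid\varphi_i(x_i)>y\}$. Then
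$$S(\mathbf x)>y\iff\mu\big(A(\mathbf x,y)\big)>y.\tag{1}$$
The *threshold* $t_i(y)$ is the least $a\in X_i$ with $\varphi_i(a)>y$. It is positive and nondecreasing in $y$. By (1),
$$S(\mathbf x)\le y<S(\mathbf x+\mathbf e_i)\quad\Longrightarrow\quad x_i=t_i(y)-1.\tag{2}$$
For a list $S_1,\dots,S_r$ of SUFs we write $\mu_j$, $\varphi^j_i$, $A_j$ and $t^j_i$. We denote by $\sigma_\wedge(f)$ the least number of SUFs whose minimum is $f$.

**Dualization problem.** *Determine the largest value $D(n,r)$ of $\sigma_\wedge(S_1\vee\dots\vee S_r)$, over all scales and all SUFs $S_1,\dots,S_r$ on $n$ attributes.*

**Remark 1.** Reversing all scales turns SUFs into SUFs (see [9]), so $D(n,r)$ is also the cost of the opposite conversion. It is the worst-case cost for interpolating datasets as well, since a dataset may be the complete table of a classifier.

A *weighted maximum* is a classifier of the form $\bigvee_i\psi_i(x_i)$, where the $\psi_i:X_i\to L$ are nondecreasing. It is a SUF: take $\mu(I)=\bigvee_{i\in I}\psi_i(\top)$, and obtain $\varphi_i$ from $\psi_i$ by changing its value at $\top$ to $\top$. *Weighted minima* are defined dually.

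### 2.2. Corners

A *corner* of a classifier $f$ is a point $\mathbf c$ such that $f(\mathbf c)<\top$ and $f(\mathbf x)>f(\mathbf c)$ for all $\mathbf x>\mathbf c$. The rules "if $\mathbf x\le\mathbf c$, then the class is at most $f(\mathbf c)$", where $\mathbf c$ is a corner, form the non-redundant set of rejection rules of $f$. An attribute $i$ is *active* in $\mathbf c$ if $c_i<\top$. We denote by $w(f)$ the largest size of an antichain of corners.

**Proposition 1.** *The least number of weighted maxima whose minimum is $f$ is $w(f)$. In particular, $\sigma_\wedge(f)\le w(f)$.*

*Proof.* By Dilworth's theorem [7], the corners can be partitioned into $w(f)$ chains. Let $C$ be one of them, with the point $\mathbf 0$ added. Put $\psi_i(a)=\bigwedge\{f(\mathbf c)\mid \mathbf c\in C,\ a\le c_i\}$, the empty minimum being $\top$. Since $C$ is a chain,
$$\bigvee_i\psi_i(x_i)=\bigwedge\{f(\mathbf c)\mid \mathbf c\in C,\ \mathbf x\le\mathbf c\}.$$
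This is a weighted maximum lying above $f$. Every $\mathbf x$ with $f(\mathbf x)<\top$ lies below a corner of the same class, so the minimum over all the chains is $f$.

Conversely, let $f$ be a minimum of weighted maxima. Each corner of $f$ is a corner of any of them that agrees with $f$ at that point. The corners of a weighted maximum form a chain, because its sublevel sets are nested boxes. Hence at least $w(f)$ weighted maxima are used. □

We say that a SUF $S$ *covers* a corner $\mathbf c$ of $f$ if $S\ge f$ and $S(\mathbf c)=f(\mathbf c)$. When $f$ is written as a minimum of SUFs, each corner is covered by one of them.

**Proposition 2.** *Let $\mathbf c,\mathbf c'$ be corners of $f$ covered by the same SUF, with $f(\mathbf c)\le f(\mathbf c')$. Let $I,I'$ be their sets of active attributes.*

*(a) If $I=I'$, then $\mathbf c\le\mathbf c'$.*

*(b) Let $\mathbf v$ be equal to $\top$ outside $I$, to $\mathbf c'$ on $I\cap I'$, and to $0$ on $I\setminus I'$. Then $f(\mathbf v)\le f(\mathbf c')$.*

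*Proof.* Let $S$ be this SUF, $y=f(\mathbf c)$ and $y'=f(\mathbf c')$. By (2), we have $c_i=t_i(y)-1$ on $I$ and $c'_i=t_i(y')-1$ on $I'$. This gives (a). It also gives $A(\mathbf c,y)=A(\mathbf v,y')=[n]\setminus I$. Applying (1) twice, we get $\mu([n]\setminus I)\le y\le y'$, and then $f(\mathbf v)\le S(\mathbf v)\le y'$. □

**Example 1.** Let $X_1=X_3=L=\{0,1,2\}$ and $X_2=\{0,1,2,3\}$. Write $\boldsymbol\alpha\to y$ for the rule "if $\mathbf x\ge\boldsymbol\alpha$, then the class is at least $y$". The rules $(1,1,2)\to1$ and $(1,3,2)\to2$ define a weighted minimum $S_1$, and the rule $(2,2,1)\to2$ defines another one, $S_2$. The corners of class $0$ of $S_1\vee S_2$ are
$$(0,3,2),\quad(2,0,2),\quad(2,3,0),\quad(1,3,1),\quad(2,1,1),$$
and those of class $1$ are $(1,2,2)$ and $(2,1,2)$. The first six form a largest antichain. Thus exactly six weighted maxima are needed, whereas distributivity produces eight. □

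## 3. From maxima to minima of SUFs

In this section, the classifier $f$ is equal to $S_1\vee\dots\vee S_r$. By Proposition 1, it is enough to bound $w(f)$.

### 3.1. Comparing two corners

For each $j$ and $\mathbf x$, we order the attributes by their utilities $\varphi^j_i(x_i)$, breaking ties by the index $i$. We say that $i$ *outranks* $l$ for $S_j$ at $\mathbf x$ if $i$ is greater than $l$ in this order.

**Proposition 3.** *Let $\mathbf c,\mathbf c'$ be incomparable corners of $f$, and let $J=\{i\mid c_i>c'_i\}$.*

*(a) Let $i\in J$, $l\notin J$ and $j\in[r]$. If $l$ outranks $i$ for $S_j$ at $\mathbf c$, then it also does at $\mathbf c'$.*

*(b) There are $j$ and $y$ such that $A=A_j(\mathbf c,y)$ and $A'=A_j(\mathbf c',y)$ satisfy*
$$\mu_j(A)\vee\mu_j(A')<\mu_j(A\cup A'),\qquad A\setminus A'\subseteq J,\qquad A'\setminus A\subseteq[n]\setminus J.$$

*Proof.* From $\mathbf c$ to $\mathbf c'$, utilities do not increase on $J$ and do not decrease outside $J$. This gives (a), and the two inclusions for all $j$ and $y$. Now take $y=f(\mathbf c)\vee f(\mathbf c')$. The point $\mathbf c\vee\mathbf c'$ is strictly above both corners, so $S_j(\mathbf c\vee\mathbf c')>y$ for some $j$. On the other hand, $S_j(\mathbf c)\le y$ and $S_j(\mathbf c')\le y$. Since $A_j(\mathbf c\vee\mathbf c',y)=A\cup A'$, we conclude by (1). □

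### 3.2. Arbitrary capacities

**Proposition 4.** *We have $w(f)\le((n-1)r+1)^{n-1}$.*

*Proof.* Let the *score* $s_i(\mathbf x)$ be the number of pairs $(j,l)$ such that $i$ outranks $l$ for $S_j$ at $\mathbf x$. Scores lie between $0$ and $(n-1)r$, and their sum is $r\binom n2$. It is therefore enough to show that incomparable corners $\mathbf c,\mathbf c'$ have different score vectors.

Let $J$ be as in Proposition 3. The sum $\sum_{i\in J}s_i(\mathbf x)$ equals $r\binom{|J|}2$ plus the number of triples $(j,i,l)$ such that $i\in J$, $l\notin J$, and $i$ outranks $l$ for $S_j$ at $\mathbf x$. By (a), every triple counted at $\mathbf c'$ is counted at $\mathbf c$. In (b), neither of $A,A'$ contains the other. Choosing $i\in A\setminus A'$ and $l\in A'\setminus A$ gives a triple counted at $\mathbf c$ but not at $\mathbf c'$. □

This bound contains a factor close to $n^n$. The next one replaces it by a polynomial in $n$, at the price of a logarithm.

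**Proposition 5.** *We have $w(f)\le4n^4\log_2(2r)\,(r+1)^{n-1}$.*

*Sketch of proof.* Each active attribute of a corner is labelled by a SUF that reacts when this attribute is raised. Corners whose labels differ in only one attribute form a line. We link the corners of an antichain into paths along these lines, in such a way that each decrease of an attribute is compensated by the preceding step. A halving argument then bounds the number of steps. The complete proof is given in the Appendix.

### 3.3. Order statistics

For $0\le k<n$, an *order statistic with parameter $k$* returns the $(k+1)$-th largest of the values $\varphi_1(x_1),\dots,\varphi_n(x_n)$. Its capacity is $\top$ on sets of size greater than $k$, and $0$ on the others. Here we allow arbitrary nondecreasing $\varphi_i$, since neither (1) nor Proposition 3 uses their boundary values. Weighted minima are then order statistics with parameter $n-1$.

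Let $P(n,r,M)$ be the number of vectors in $\{0,\dots,r\}^n$ whose sum is $M$.

**Proposition 6.** *If $S_1,\dots,S_r$ are order statistics whose parameters $k_1,\dots,k_r$ sum to $M$, then $w(f)\le P(n,r,M)$.*

*Proof.* Let $T_j(\mathbf x)$ be the set of the $k_j$ highest-ranked attributes for $S_j$ at $\mathbf x$. The sum of the indicator vectors of these $r$ sets belongs to $\{0,\dots,r\}^n$ and has total $M$. We show that it distinguishes any two incomparable corners $\mathbf c,\mathbf c'$.

Write $T_j=T_j(\mathbf c)$ and $T'_j=T_j(\mathbf c')$, and let $J$ be as in Proposition 3. For every $j$,
$$|T'_j\cap J|\le|T_j\cap J|.\tag{3}$$
Otherwise, since $|T_j|=|T'_j|$, there would be $i\in J$ in $T'_j\setminus T_j$ and $l\notin J$ in $T_j\setminus T'_j$, contrary to (a).

For the index $j$ given by (b), we have $|A|,|A'|\le k_j<|A\cup A'|$. Hence $A\subseteq T_j$ and $A'\subseteq T'_j$. Since $A\cup A'=(A\cap J)\cup(A'\setminus J)$,
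$$k_j<|T_j\cap J|+|T'_j\setminus J|=|T_j\cap J|+k_j-|T'_j\cap J|.$$
So (3) is strict for this $j$, and the two vectors have different totals on $J$. □

## 4. SUF-sets that are hard to dualize

### 4.1. Translating a schedule into a SUF-set

The thresholds of $r$ SUFs on one attribute can be rearranged in any order from one class to the next, by moving them all upwards. We use this freedom as follows.

A *schedule* is a list of stages $y=0,\dots,N-1$. Each stage consists of a vector $\boldsymbol\rho^y\in\{0,\dots,r\}^n$ and of permutations $p^y_1,\dots,p^y_n$ of $[r]$. We require that, for each $j\in[r]$, the set
$$B^y_j=\{i\mid p^y_i(j)\le\rho^y_i\}$$
has a size $k_j<n$ that does not depend on $y$.

For each $j$, choose a family $\mathcal F_j$ of $k_j$-element subsets of $[n]$ containing all the $B^y_j$. Let $L=\{0,\dots,N\}$ and $X_i=\{0,\dots,rN\}$. Let $\mu_j$ be $0$ on the subsets of members of $\mathcal F_j$, and $\top$ elsewhere. Let $b^y_i$ be the number of changes in the sequence $p^0_i,\dots,p^y_i$, and put
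$$t^j_i(y)=r\,b^y_i+p^y_i(j).$$
These numbers lie in $[rN]$ and are nondecreasing in $y$. They are therefore the thresholds of the utilities $\varphi^j_i(a)=|\{y\mid t^j_i(y)\le a\}|$. We obtain $r$ SUFs, whose maximum we denote by $f$. Finally, define $\mathbf c^y$ by
$$c^y_i=\begin{cases}r\,b^y_i+\rho^y_i&\text{if }\rho^y_i<r,\\ \top&\text{if }\rho^y_i=r.\end{cases}$$

**Proposition 7.** *(a) The point $\mathbf c^y$ is a corner of $f$, and its active attributes are those with $\rho^y_i<r$. Moreover, $f(\mathbf c^y)\le y$ and $A_j(\mathbf c^y,y)=B^y_j$ for all $j$.*

*(b) Let $y<y'$. If some attribute $i$ satisfies $p^y_i=p^{y+1}_i=\dots=p^{y'}_i$ and $\rho^y_i>\rho^{y'}_i$, then $\mathbf c^y$ and $\mathbf c^{y'}$ are incomparable.*

*Proof.* The description of the active attributes and the equality $A_j(\mathbf c^y,y)=B^y_j$ follow from the definitions. By (1), $f(\mathbf c^y)\le y$. If an active attribute $i$ is raised by one, it enters the set $A_j$ for the index $j$ such that $p^y_i(j)=\rho^y_i+1$. That set then has size $k_j+1$, and hence capacity $\top$. Thus $f(\mathbf x)>y$ for all $\mathbf x>\mathbf c^y$, which proves (a).

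In (b) we have $b_i^y=b_i^{y'}$, so $c^y_i>c^{y'}_i$. If the two points were comparable, we would have $\mathbf c^y>\mathbf c^{y'}$ and so $f(\mathbf c^y)>y'$, contrary to (a). □

### 4.2. Optimality of the bound for order statistics

**Proposition 8.** *Let $0\le M\le(n-1)r$. There are $r$ SUFs, which are order statistics with parameters summing to $M$, whose maximum $f$ satisfies*
$$w(f)=P(n,r,M)\qquad\text{and}\qquad\sigma_\wedge(f)\ge P(n,r-1,M).$$

*Proof.* List the vectors $\boldsymbol\rho\in\{0,\dots,r\}^n$ with sum $M$ in decreasing lexicographic order. Following McNaughton's wrap-around rule [12], we associate to $\boldsymbol\rho$ the permutations
$$p_i(j)\equiv j-(\rho_1+\dots+\rho_{i-1})\pmod r.\tag{4}$$
Cut $[M]$ into consecutive blocks of lengths $\rho_1,\dots,\rho_n$. Then $p_i(j)\le\rho_i$ if and only if the $i$-th block contains an integer congruent to $j$ modulo $r$. No block contains two such integers. Hence $|B_j|$ is the number $k_j$ of integers in $[M]$ congruent to $j$. This number does not depend on $\boldsymbol\rho$, and it is at most $n-1$. So we have a schedule, with $\sum_jk_j=M$. We take for $\mathcal F_j$ the family of all $k_j$-element sets, so that $S_j$ is an order statistic.

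For two stages $y<y'$, let $i$ be the first index at which their vectors differ. All stages from $y$ to $y'$ share their first $i-1$ entries, and $\rho^y_i>\rho^{y'}_i$. By Proposition 7, the corners $\mathbf c^y$ form an antichain. Together with Proposition 6, this gives the value of $w(f)$.

Among these corners, $P(n,r-1,M)$ have all their attributes active. By Proposition 2(a), no SUF covers two of them. □

**Corollary 9.** *Every maximum of $r$ weighted minima is a minimum of $\binom{n+r-1}{r}$ weighted maxima, and this number is optimal.*

*Proof.* Apply Propositions 1, 6 and 8 with $M=(n-1)r$, which forces $k_j=n-1$ for all $j$. Replacing each $\rho_i$ by $r-\rho_i$ shows that $P(n,r,M)=P(n,r,r)=\binom{n+r-1}{r}$. □

**Corollary 10.** *We have $D(n,r)\ge\max_MP(n,r-1,M)\ge r^{n-1}/(3\sqrt n)$.*

*Proof.* By symmetry, the maximum is attained at some $M\le n(r-1)/2\le(n-1)r$, so Proposition 8 applies. The sum of a uniform vector of $\{0,\dots,r-1\}^n$ has variance less than $nr^2/12$. By Chebyshev's inequality, it lies within $r\sqrt{n/3}$ of its mean with probability at least $3/4$. This range contains at most $2r\sqrt{n/3}+1\le\frac94r\sqrt n$ integers. One of them is thus the sum of at least $r^{n-1}/(3\sqrt n)$ vectors. □

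### 4.3. Handling many attributes

When $n$ is much larger than $r$, there is an exponential gap between $r^{n-1}$ and $(r+1)^{n-1}$. It comes from corners with inactive attributes, many of which can sometimes be covered by a single SUF. The next result shows that in the worst case this saves very little.

**Proposition 11.** *If $r\ge40$, then $D(n,r)\ge(r+1)^{n-1}/(10n^4)$.*

*Sketch of proof.* We apply the wrap-around rule to $r-2$ SUFs. The thresholds of the other two encode the set of inactive attributes by an error-correcting code. For corners with different active attributes, one of these two SUFs then violates Proposition 2(b). The complete proof is given in the Appendix.

The Theorem follows from Propositions 1, 4, 5 and 11 and Corollaries 9 and 10.

## 5. The role of the number of classes

The exponent $n-1$ (for $n\ge3$) and the base $r+1$ both require more than two classes.

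**Proposition 12.** *Let $f$ be a maximum of $r$ SUFs.*

*(a) For fixed $n$, we have $\sigma_\wedge(f)=O(|L|\,r^{\lfloor n/2\rfloor})$.*

*(b) If $|L|=2$, then $\sigma_\wedge(f)\le r^n$.*

*(c) For $n=3$ and given $L$, the largest possible value of $\sigma_\wedge(f)$ is of order $r\min(|L|,r)$.*

*Proof.* (a) We use the following known result [2, Section 6]: if an upper set of $\mathbb N^n$ has a finite complement and $q$ minimal elements, then its complement has $O(q^{\lfloor n/2\rfloor})$ maximal elements. By (1), the set $\mathbb N^n\setminus\{\mathbf x\in\mathbf X\mid f(\mathbf x)\le y\}$ has at most $2^nr+n$ minimal elements. So there are $O(r^{\lfloor n/2\rfloor})$ corners of each class $y$, and Proposition 1 applies.

(b) By (2), each corner $\mathbf c$ has a tuple $(j_1,\dots,j_n)\in[r]^n$ such that $c_i\in\{t^{j_i}_i(0)-1,\top\}$ for all $i$. For each tuple that occurs, take the utilities $\varphi_i^{j_i}$. Let $\mu(I)$ be the value of $f$ at the point equal to $\top$ on $I$ and to $t_i^{j_i}(0)-1$ elsewhere. The resulting SUF lies above $f$ and covers every corner with this tuple. The minimum of these SUFs is $f$.

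(c) The upper bound follows from (a) and Proposition 4. For the lower bound, let $\ell=\min(|L|-1,r)$ and $M=\lfloor3(r-1)/2\rfloor$. In the schedule of Proposition 8, keep only the vectors with $\rho_1<\ell$ and $\rho_2,\rho_3<r$. There are at least $r/2$ of them for each value of $\rho_1$. Replace $p_3$ by the constant permutation $p_3(j)\equiv M+1-j \pmod r$. This leaves the sets $B_j$ unchanged, so we still obtain an antichain of at least $\ell r/2$ corners with all attributes active. The permutations now change only when $\rho_1$ does. Hence the utilities and capacities use at most $\ell+1$ classes, which can be embedded in $L$. We conclude by Proposition 2(a). □

## 6. Conclusion

In this paper, we compared the two ways of representing a monotonic classifier by a SUF-set. For a fixed number of attributes, their sizes are polynomially related, independently of the scales, and the optimal exponent is $n-1$. A classifier on three attributes may thus be a maximum of $r$ SUFs while every representation as a minimum needs of order $r^2$. A large SUF-set learned in one orientation therefore does not rule out a much smaller one in the other.

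Three questions remain open. For arbitrary capacities and fixed $n\ge3$, we have not determined the leading constant of $D(n,r)$. For $2\le r<40$, our bounds only place the exponential growth rate in $n$ between $r$ and $r+1$. Finally, for $n\ge4$, we do not know how many classes are needed to reach the order $r^{n-1}$.

## Appendix

### 1. Overview of related results

The link between Sugeno integrals and decision rules is studied by Greco, Matarazzo and Słowiński [11], and SUFs are axiomatized in [5]. Maxima and minima of SUFs were proposed in [4]. Their sizes are studied experimentally in [3], where a greedy algorithm is used to reduce them.

For plain rules and two classes, dualization amounts to counting the outside corners of a monomial ideal. This problem was studied by Agnarsson [1]. Bayer, Peeva and Sturmfels [2], building on work of Scarf, bound the count by the number of facets of a cyclic polytope. Proposition 12(a) is a direct consequence of their result.

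The vectors used in Propositions 4 and 6 are modelled on the *coarse types* of Dochtermann, Joswig and Sanyal [8], which derive from the types of Develin and Sturmfels [6]. By [8, Theorem 2.9 and Corollary 2.10], coarse types distinguish the full-dimensional cells of an arrangement of $r$ tropical hyperplanes in $\mathbb R^n/\mathbb R\mathbf 1$, so there are at most $\binom{n+r-1}{r}$ such cells. That setting corresponds to minima whose utilities are translations of the real line, and the proof there relies on convexity. Proposition 3 provides a substitute for arbitrary monotone utilities and arbitrary capacities. The lower bounds do not follow from counting cells, since a cell need not contain a corner.

### 2. Proof of Proposition 5

Let $C$ be a nonempty antichain of corners that all have the same set $I$ of active attributes. Put $k=|I|\ge1$ and $m=|C|$. We will show that
$$m\le2k^4\log_2(2r)\,r^{k-1}.\tag{5}$$
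The proposition follows by summing over $I$, because $\sum_k\binom nkr^{k-1}\le2(r+1)^{n-1}$.

*Lines.* List $C$ by nondecreasing class; the words "before" and "after" refer to this list. For $\mathbf c\in C$ and $i\in I$, choose a label $j=j_i(\mathbf c)$ such that $S_j(\mathbf c+\mathbf e_i)>f(\mathbf c)$. With this $j$, put $\tau_{il}(\mathbf c)=t^j_l(f(\mathbf c))$ for each attribute $l$. By (2), $\tau_{ii}(\mathbf c)=c_i+1$.

Among corners with the same label $j_i$, every $\tau_{il}$ is nondecreasing along the list, and hence so is $c_i$. Since $C$ is an antichain, its members have distinct tuples of labels. Thus $m\le r^k$.

For $i\in I$, an *$i$-line* is a maximal subset of $C$ on which all labels other than $j_i$ are constant. There are at most $kr^{k-1}$ lines. Along an $i$-line the attributes other than $i$ do not decrease, so attribute $i$ strictly decreases.

Call $\mathbf c$ *regular* if it is not the first member of any of its lines. At least $m-kr^{k-1}$ corners are regular. Let $\mathbf c$ be regular, let $i\in I$, and let $\mathbf c^-$ be its predecessor on its $i$-line. For $j=j_i(\mathbf c)$ we have $S_j(\mathbf c^-)\le f(\mathbf c)<S_j(\mathbf c+\mathbf e_i)$. By (1), some attribute $l$ reaches the threshold $\tau_{il}(\mathbf c)$ at $\mathbf c+\mathbf e_i$ but not at $\mathbf c^-$. We have $l\in I$ because $c^-_l<\top$, and $l\ne i$ because $c^-_i\ge c_i+1$. So
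$$c^-_l<\tau_{il}(\mathbf c)\le c_l.\tag{6}$$
The same inequalities then hold for every $\mathbf c^-$ before $\mathbf c$ on this line. Choose such an $l$ and call it $\pi_{\mathbf c}(i)$. The map $\pi_{\mathbf c}:I\to I$ has no fixed point, so it has a cycle of length at least two. Fix one, and denote it by $\Gamma(\mathbf c)$.

*States.* A *state* is a pair $(\mathbf c,l)$ with $\mathbf c$ regular and $l\in\Gamma(\mathbf c)$. Its *entry* is the predecessor $i$ of $l$ on the cycle. Its *floor* is $\beta=\tau_{il}(\mathbf c)$, and its *interval* is $[\beta,c_l]$, which is nonempty by (6). The *weight* of an interval of $X_l$ is the number of members of $C$ whose $l$-th component lies in it.

Let $\mathbf c'$ be the next corner on the $l$-line of $\mathbf c$ such that $(\mathbf c',l)$ is a state. The state $(\mathbf c,l)$ is *terminal* if $\mathbf c'$ does not exist or if $c'_l<\beta$. Otherwise its *successor* is $(\mathbf c',\pi_{\mathbf c'}(l))$, which has entry $l$. In that case its interval splits into a *lower part* $[\beta,c'_l]$ and an *upper part* $(c'_l,c_l]$, both of positive weight. The state is *low* if the lower part has at most half the weight of the interval, and *high* otherwise.

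A state is the successor of at most one state, since its entry determines the line on which the previous state lies. Moreover, successors come later in the list. The states are therefore partitioned into paths, each ending in a terminal state.

*Counting terminal and low states.* Fix an $l$-line and an attribute $i\in I\setminus\{l\}$. Consider the states $(\mathbf c,l)$ with entry $i$ whose corner is on this line. Along the line, $c_l$ decreases and $\tau_{il}$ does not decrease. Given one of these states, with $\beta$ and $\mathbf c'$ as above, every later one thus has its interval inside $[\beta,c'_l]$.

This has two consequences. If $c'_l<\beta$, there is no later such state. Also, the lower parts of the successive low states have weights at most $m/2,m/4,\dots$, so there are at most $\log_2m$ low states among them.

Summing over $i$, each line carries at most $k$ terminal states, including the one for which $\mathbf c'$ does not exist. In total there are at most $k^2r^{k-1}$ terminal states, hence at most that many paths. There are at most $k^2r^{k-1}\log_2m$ low states.

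*Counting high states.* Consider a path with states $(\mathbf c^u,l_u)$ and floors $\beta_u$. Consecutive attributes $l_u$ are distinct, and the step from $u$ to $u+1$ decreases only attribute $l_u$. If $u$ is neither the first nor the last index, then (6) and the definition of terminal states give
$$c^{u-1}_{l_u}<\beta_u\le c^{u+1}_{l_u}.\tag{7}$$

Let $s<s'$ be consecutive indices at which $l_u$ takes a given value $l$. For any attribute $h\ne l$, each decrease of $h$ between $s$ and $s'$ is outweighed by the preceding step, by (7). These pairs of steps are disjoint and lie between $s$ and $s'$, so $c^{s'}_h\ge c^s_h$. Since $C$ is an antichain, we must have $c^{s'}_l<c^s_l$. On the other hand, attribute $l$ does not decrease from $s+1$ to $s'-1$. By (6),
$$c^{s+1}_l\le c^{s'-1}_l<\beta_{s'}\le c^{s'}_l<c^s_l.$$
So the interval at $s'$ lies in the upper part of the interval at $s$. The upper parts of the successive high states with attribute $l$ therefore have weights at most $m/2,m/4,\dots$. Hence a path contains at most $k\log_2m$ high states.

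Each regular corner gives at least two states. Adding the three counts, we obtain
$$2\,(m-kr^{k-1})\le k^2r^{k-1}\big(1+(k+1)\log_2m\big).$$
Since $\log_2m\le k\log_2r$, this gives $m\le(k+k^2/2+k^4\log_2r)\,r^{k-1}$, and (5) follows. □

### 3. Proof of Proposition 11

If $n<2r$, then $(r+1)^{n-1}\le e^2r^{n-1}$, and Corollary 10 is sufficient. We thus assume $n\ge2r\ge80$.

*The code.* To each $Z\subseteq[n]$ with $|Z|\le n/24$ we assign a set $U_1(Z)\subseteq[n]$ of size $\lfloor n/2\rfloor$, in such a way that
$$|U_1(Z)\,\triangle\,U_1(Z')|>n/6\quad\text{whenever }Z\ne Z'.\tag{8}$$
This can be done greedily, as in [10]. Indeed, for $\alpha\le1/2$ we have $\sum_{i\le\alpha n}\binom ni\le2^{H(\alpha)n}$, where $H$ is the binary entropy. As $H(1/24)<1/4$ and $H(1/6)<2/3$, there are at most $2^{n/4}$ sets $Z$, and each choice excludes at most $2^{2n/3}$ candidates. The number of candidates is at least $2^n/(n+1)$, which exceeds $2^{11n/12}$ for $n\ge80$. We put $U_2(Z)=[n]\setminus U_1(Z)$; these sets also satisfy (8).

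*The schedule.* For $\boldsymbol\rho\in\{0,\dots,r\}^n$, let $Z=\{i\mid\rho_i=r\}$ and $O=\{i\mid\rho_i=0\}$. Call $\boldsymbol\rho$ *admissible* if $2|Z|+|O|\le n/12$ and $\rho_i\le1$ for some $i$. For a uniform vector, the first condition fails with probability at most $36/(r+1)\le36/41$, by Markov's inequality. The second fails with probability at most $e^{-2n/(r+1)}\le e^{-160/41}<0.021$. So at least a tenth of all vectors are admissible.

Let $q=r-2$. For an admissible vector, put $u_i=\min(q,\max(0,\rho_i-1))$ and $M=\sum_iu_i$. We define the permutation $p_i$ as follows.

- For $j\in[q]$, the number $p_i(j)-1$ is the element of $[q]$ congruent to $j-(u_1+\dots+u_{i-1})$ modulo $q$.
- For $a\in\{1,2\}$, we set $p_i(q+a)=1$ if $i\in U_a(Z)$, and $p_i(q+a)=r$ otherwise.

For $j\in[q]$, the condition $p_i(j)\le\rho_i$ is equivalent to $p_i(j)-1\le u_i$. As in the proof of Proposition 8, $|B_j|$ then depends only on $M$. It is less than $n$ because some $u_i$ is zero. For the last two indices,
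$$B_{q+a}=Z\cup\big(U_a(Z)\setminus O\big),$$
which also has fewer than $n$ elements.

The tuple $(|Z|,|B_{q+1}|,|B_{q+2}|,M)$ takes at most $n^4r$ values. It is therefore constant on a set $\mathcal P$ of at least $(r+1)^{n-1}/(10n^4)$ admissible vectors. List $\mathcal P$ so that vectors with the same $Z$ are consecutive and in decreasing lexicographic order. This is a schedule. Let $\mathcal F_j$ consist exactly of the sets $B_j$ that occur, and let $f$ be the classifier of Section 4.1. It remains to show that the corners of two different stages are distinct and are never covered by the same SUF.

*Stages with the same set $Z$.* The permutation $p_i$ depends only on $Z$ and on $\rho_1,\dots,\rho_{i-1}$. So Proposition 7(b) applies at the first index where the two vectors differ. The two corners are incomparable and have the same active attributes. By Proposition 2(a), no SUF covers both.

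*Stages with different sets.* Let $\mathbf c,\mathbf c'$ be their corners, named so that $f(\mathbf c)\le f(\mathbf c')$, and let $Z\ne Z'$ be their sets of inactive attributes. Let $y'$ be the stage of $\mathbf c'$, and let $O'$ be the zero set of its vector. Since $|Z|=|Z'|$, there is $l\in Z\setminus Z'$. Choose $a\in\{1,2\}$ such that $l\notin U_a(Z')$. The point $\mathbf v$ of Proposition 2(b) satisfies
$$E:=A_{q+a}(\mathbf v,y')=Z\cup\big(U_a(Z')\setminus(O'\cup Z')\big).$$

Suppose that $\mu_{q+a}(E)=0$. Then $E\subseteq Z''\cup U_a(Z'')$ for the set $Z''$ of some stage, and so
$$U_a(Z')\setminus U_a(Z'')\subseteq O'\cup Z'\cup Z''.$$
The right-hand side has at most $|O'|+2|Z'|\le n/12$ elements. As $U_a(Z')$ and $U_a(Z'')$ have the same size, their symmetric difference has at most $n/6$ elements. By (8), $Z''=Z'$. But then $l\in E\subseteq Z'\cup U_a(Z')$, contrary to the choice of $l$ and $a$.

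Hence $\mu_{q+a}(E)=\top$, and (1) gives $f(\mathbf v)>y'\ge f(\mathbf c')$. By Proposition 2(b), no SUF covers both corners. We conclude that $\sigma_\wedge(f)\ge|\mathcal P|$. □
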